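\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Online Decision Making with Black-Box Approximate Oracles:\\ A Sample Repair Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online decision making, an agent pays for a sequence of tests on each incoming instance and must learn the distribution of test outcomes as it goes. Optimal testing is NP-hard, so the agent relies on an approximate oracle. Existing efficient reductions from approximation to $\sqrt T$ regret require a monotonicity property that decision problems typically lack. We give a reduction that does not need it. We consider a Na\"ive Bayes model with $n$ binary tests, $m$ decisions of known frequencies, and total cost in $[0,1]$ per instance. The correct decision is revealed after each instance, and performing all tests is allowed. Given any $\alpha$-approximation algorithm that keeps no state between calls, our agent runs in polynomial time and has $\alpha$-regret $\widetilde O(\sqrt\alpha\,(mn)^{2/3}\sqrt T)$ for every value of the unknown parameters. The main tool is a sampler that repairs its own overfitting. It serves $k$ adaptive requests about a product distribution from $\widetilde O(k^{1/3})$ samples, where the standard methods of adaptive data analysis use about $\sqrt k$. Whether the exponent $2/3$ can be lowered to $1/2$ remains open.
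\end{abstract}

\section{Introduction}

In \emph{online decision making} (ODM), instances arrive one at a time, and an agent buys tests on each of them until it can commit to a decision. The probabilities of the test outcomes are unknown at first, and the agent only observes the tests that it buys.

A clinic, for example, orders laboratory tests until the results determine a diagnosis. A factory inspects components until it knows whether a weighted score exceeds a threshold. In both cases the best testing policy is hard to compute, and the practical choice is an approximation algorithm. Both problems are also \emph{non-monotone}: making a test more likely to be positive can either raise or lower the optimal cost. It is therefore unclear which end of a confidence interval is the optimistic one.

\citet{rahbar} model ODM as a combinatorial multi-armed bandit (CMAB) with $d=mn$ base arms, one for each pair of a test and a decision. Their experiments use approximate oracles, and they note that non-monotonicity complicates the use of confidence bounds. Their regret bound, however, is Bayesian and assumes an exact oracle. This leaves the question of whether an arbitrary approximation algorithm can be turned into an efficient learner with the same ratio.

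We answer it by viewing exploration as a problem of adaptive data analysis. The expected cost of a policy is multilinear in the parameters. We use this to show that a random corner of the confidence box, drawn from \emph{fresh} data, is optimistic with constant probability. The difficulty is that the agent needs about $d$ such corners, and the oracle's answers gradually overfit any data that is reused. If $J$ independent data sets are collected, the regret of our scheme is about $\sqrt{JdT}$. One data set per corner would give $d\sqrt T$, and the square-root rate of adaptive data analysis would give $d^{3/4}\sqrt T$. We show that $J\approx d^{1/3}$ is enough. Our contributions are the following.
\begin{enumerate}
\item We introduce a \emph{repair sampler} for data with independent, bounded coordinates. It serves $k$ adaptive requests from $\widetilde O(k^{1/3})$ samples, provided that each request has at most $k$ possible answers and succeeds with constant probability on fresh data (Lemma~\ref{lem:sampler}).
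\item We obtain a polynomial-time learner with $\alpha$-regret $\widetilde O(\sqrt\alpha\,d^{2/3}\sqrt T)$ for binary Na\"ive Bayes models in which performing all tests is feasible (Theorem~\ref{thm:main}). It needs neither monotonicity nor a prior on the parameters. Costs may depend on the outcomes and on the decision.
\item The learner accepts every stateless, possibly randomized, oracle. It changes only the oracle's input probabilities, and the number of calls is $\widetilde O(d^{7/3})$, polylogarithmic in $T$.
\end{enumerate}

\section{Related Work}

\paragraph{Cost-efficient information acquisition.}
For known distributions, approximation algorithms include EC$^2$ \citep{golovin} and the algorithms of \citet{deshpande} for evaluating Boolean functions, among them a $3$-approximation for linear threshold functions. For unknown distributions, \citet{rahbar} bound the Bayesian regret of Thompson Sampling by $O(mn\sqrt{T\log T})$. Their oracle selects the cheapest sufficient set of tests for the realized instance. Our oracle and our benchmark do not know the outcomes in advance, so the two bounds are not directly comparable.

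\paragraph{Combinatorial semi-bandit algorithms.}
Thompson Sampling can have linear approximation regret \citep{wang}, although it succeeds for oracles of a particular form \citep{perrault}. For monotone stochastic problems with $n$ binary items, \citet{agarwal} convert any approximation algorithm into a learner with regret $\widetilde O(n\sqrt T)$. \citet{hu} and \citet{zhuo} improve this to $\widetilde O(\sqrt{nT})$, again under monotonicity conditions. Our Lemma~\ref{lem:stability} is a Hellinger stability bound of the kind used by \citet{hu}. Without monotonicity, \citet{harada} obtain $\sqrt T$ regret by a method that is not efficient in general. \citet{gupta} give an efficient $\widetilde O(\sqrt{nT})$ learner for $k$-of-$n$ testing, based on the structure of its optimal policy. They also prove an $\Omega(\sqrt{nT})$ lower bound for $T\ge n$, which applies to our setting with $m=1$ and $\alpha=1$.

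\paragraph{Adaptive data analysis.}
About $\sqrt k$ samples suffice for $k$ adaptive statistical queries \citep{dwork,bassily}, and this is tight for general high-dimensional distributions \citep{steinke}. Our sampler has a narrower task and exploits independent coordinates. It borrows several ideas. We control bias by mutual information, as \citet{russo} do, and limit this information by subsampling, as \citet{blanc} does. Updating only after a failure comes from private multiplicative weights \citep{hardt}. The update direction comes from a coordinate-by-coordinate hybrid argument \citep{yao}, related to the martingale method of \citet{etesami}. The new step is to show that one discarded sample and one fresh sample yield a public direction that removes a constant amount of overfitting in expectation.

\section{Problem Formulation}
\label{sec:model}

There are $n$ binary tests and $m$ decisions. The base arms are the $d=mn$ pairs $a=(i,j)$. Under parameters $\theta\in[0,1]^d$, an instance has correct decision $y=j$ with known probability $P(j)$. Given $y=j$, the outcomes $x_i\sim\mathrm{Bernoulli}(\theta_{ij})$ are independent.

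A \emph{policy} is a possibly randomized rule that performs tests sequentially, each at most once, and then stops. Its cost lies in $[0,1]$ and is determined by its own randomness, the outcomes it observed, and $y$. Let $V(\pi,\theta)$ be the expected cost. The set $\Pi$ of feasible policies is arbitrary, except that it does not depend on $\theta$ and contains a known policy $\pi_{\rm all}$ that performs every test. We write $\OPT(\theta)=\min_{\pi\in\Pi}V(\pi,\theta)$.

An \emph{$\alpha$-approximate oracle}, with $\alpha\ge1$, maps $\theta$ to a policy $\pi\in\Pi$ such that $V(\pi,\theta)\le\alpha\,\OPT(\theta)$ with probability at least $1/2$. It is \emph{stateless} if every call runs the same algorithm with fresh randomness. The agent knows $\alpha$. It can simulate a returned policy on instances of its own making and read off the cost.

In each time step $t\le T$, the agent runs a policy $\pi_t\in\Pi$ on a new instance drawn under the unknown parameters $\theta^*$. It then learns $y$. Arm $(i,j)$ is \emph{observed} if test $i$ was performed and $y=j$. We denote the probability of this event under $\theta^*$ by $q_{ij}(\pi)$. With $v^*=\alpha\,\OPT(\theta^*)$, the $\alpha$-regret is
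\[
\mathrm{Regret}_\alpha(T)=\E\Big[\sum_{t=1}^T\big(V(\pi_t,\theta^*)-v^*\big)\Big].
\]
To recover the costs of \citet{rahbar}, let $\Pi$ consist of the policies that determine the decision region. Charge $\mu_{iy}^{(x_i)}\in[0,1]$ for test $i$, and divide the total by $n$.

\section{Sample Repair Methods for ODM}

The method has three layers. A sampler produces corners of a confidence box. A trial uses these corners to look for a policy of cost about $\tau$. An outer loop searches for the right $\tau$. Throughout, $\beta=1/96$, and $C_0,C_1,C_2$ are sufficiently large absolute constants, chosen in this order. Logarithms are natural unless a base is shown.

\subsection{The Repair Sampler}

For $u\in[-1,1]^N$, let $\B(u)$ be the product distribution on $\{\pm1\}^N$ with mean $u$. The sampler holds $3J$ i.i.d.\ \emph{rows}
\[
Y^1,\dots,Y^{2J},\;Z^1,\dots,Z^J\in[-\tfrac18,\tfrac18]^N .
\]
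Each row has independent coordinates and an unknown mean $p$.

A \emph{request} is a randomized map $\varphi$ from $s\in\{\pm1\}^N$ to either an answer or the failure symbol $\bot$. Every evaluation uses fresh randomness. Its acceptance function $f(u)=\Pr_{s\sim\B(u)}[\varphi(s)\ne\bot]$ is multilinear in $u$. For a budget of $k\ge2$ requests, set
\begin{equation}\label{eq:J}
J=\big\lceil C_0(k\log^2k)^{1/3}\big\rceil,\qquad \ell=\big\lceil4\beta^{-2}\log(k+J)\big\rceil .
\end{equation}

Given $s\in\{\pm1\}^N$ and a row $Z$, define $A_c$, $G_c$ and the \emph{repair direction} $g=g(s,Z)$ by
\begin{equation}\label{eq:g}
f(s_1,\dots,s_{c-1},t,Z_{c+1},\dots,Z_N)=A_c+G_ct,\qquad g_c=A_cG_c .
\end{equation}
Note that $g_c$ depends on neither $s_c$ nor $Z_c$.

To estimate $g_c$, keep $s_1,\dots,s_{c-1}$, draw a uniform sign $t$, and draw the later coordinates from $\B(Z)$. The acceptance indicator at this point has mean $A_c$, and $t$ times the indicator has mean $G_c$. Multiply independent copies of these two estimates, and average $\lceil2N/\beta^2\rceil$ such products. This gives an unbiased estimate $\hat g$ with $\E\|\hat g-g\|^2\le\beta^2/2$. If $\varphi$ ignores coordinate $c$, we set $\hat g_c=0$, and the sampler need not read that coordinate.

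\begin{algorithm}[ht]
\caption{Serving a request $\varphi$ (the state is initially $r=0$, $D=0\in\mathbb R^N$)}
\label{alg:sampler}
\begin{algorithmic}[1]
\LOOP
\STATE $u\gets D+{}$the average of $Y^{r+1},\dots,Y^{2J}$.
\STATE Up to $\ell$ times, draw $s\sim\B(u)$ and evaluate $\varphi(s)$. Return the first value other than $\bot$.\label{line:draw}
\STATE \emph{Repair:} set $r\gets r+1$, draw $s\sim\B(D+Y^r)$, and compute the estimate $\hat g$ of $g(s,Z^r)$.
\STATE $D\gets$ the projection of $D+\hat g/2$ onto $[-\frac14,\frac14]^N$. If $r=J$, abort.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Exploration with an Approximate Oracle}

A trial receives a target $\tau$ and an accuracy $\eps$. Let
\begin{gather*}
L=\lceil C_2\log(2\alpha dT)\rceil,\qquad F=\lceil C_1\alpha dL/\eps\rceil,\qquad H=\lceil2(102L/\eps)^2\rceil,\\
h^*=\lceil\log_2H\rceil,\qquad k=2Lh^*d+1,
\end{gather*}
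and take $J,\ell$ from Eq.~\ref{eq:J}. Call decision $j$ and its arms \emph{frequent} if $P(j)\ge\eps/(\alpha m)$. The other decisions have total probability at most $\eps/\alpha$.

\paragraph{Cells and rows.}
The sampler has one coordinate for each \emph{cell} $c=(a,h)$, where $a=(i,j)$ is a frequent arm and $h\in\{0,\dots,h^*\}$ is a level. The size and radius of the cell are
\[
\nu_c=2^h\lceil FP(j)\rceil\ge C_1nL,\qquad\rho_c=16\sqrt{L/\nu_c}.
\]
The trial stores observations of each arm in a list. Consecutive segments of this list are assigned to the levels $0,1,\dots$, and cell $c$ receives $4J$ batches of $\nu_c$ observations. The \emph{angle} of a batch with mean $\mu$ is $\arcsin\sqrt\mu$. The angle $\omega_c$ of the first batch is the \emph{anchor}. Each of the next $3J$ batches supplies coordinate $c$ of one row, namely $(\text{angle}-\omega_c)/\rho_c$ clipped to $[-\frac18,\frac18]$.

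\paragraph{Requests.}
Each frequent arm has a current cell $c(a)$. A sign vector $s$ specifies the corner
\[
\theta_a(s)=\sin^2\big(\omega_{c(a)}+\rho_{c(a)}s_{c(a)}\big),
\]
with $\theta_a(s)=1/2$ for the other arms. The request $\varphi(s)$ is evaluated as follows.
\begin{enumerate}
\item Call the oracle on $\theta(s)$ to get $\pi$. Simulate $\pi$ on $\lceil L/\eps^2\rceil$ instances drawn under $\theta(s)$. If the average cost exceeds $\tau$, output $\bot$ and stop.
\item Run $\pi$ on real instances, called \emph{pilot steps}. After each pilot step, select at most one arm: every observed frequent arm $a$ below level $h^*$ is selected with probability $1/\nu_{c(a)}$. These probabilities sum to at most $1$. Stop at the first selection, or after $H$ pilot steps.
\item Run $\pi$ for $J$ further \emph{replay steps} per pilot step, and store the observations of the replay steps. Output the selected arm, or ``done'' if there is none.
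\end{enumerate}
The random selection is an approximate counter in the style of \citet{morris}, and it keeps the answer short. Acceptance is decided in the first stage alone, so repairs use no real time steps.

\begin{algorithm}[ht]
\caption{Trial$(\tau,\eps)$}
\label{alg:trial}
\begin{algorithmic}[1]
\STATE Start with empty lists and a new sampler. Put all frequent arms at level $0$.
\STATE Run $\pi_{\rm all}$ for $16JF$ steps and store the observations.
\LOOP
\STATE If the segment of a current cell is incomplete, fail.
\STATE Serve the request $\varphi$ by Algorithm~\ref{alg:sampler}. If the sampler aborts, fail.
\STATE If the answer is ``done'', return the policy that produced it.
\STATE If the answered arm has now been selected $2L$ times at its level, raise its level by one.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Online decision making with sample repair (halted after $T$ time steps)}
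\label{alg:main}
\begin{algorithmic}[1]
\STATE $\Lambda\gets\alpha d^{4/3}L^6$, \ $b\gets0$, \ $w\gets1$, \ $\hat\pi\gets\pi_{\rm all}$.
\WHILE{$w>\sqrt{L\Lambda/T}$}
\STATE Run Trial$(b+w/2,\;w/12)$ until it returns a policy, at most $L$ times.
\STATE If a policy was returned, make it $\hat\pi$. Otherwise set $b\gets b+w/4$.
\STATE $w\gets3w/4$.
\ENDWHILE
\STATE Run $\hat\pi$ in all remaining time steps.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

The following bound holds for each fixed $\theta^*$, including parameters equal to $0$ or $1$. Statelessness is used because a repair evaluates the same request at many points.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, for every stateless $\alpha$-approximate oracle and every $\theta^*\in[0,1]^{mn}$, Algorithm~\ref{alg:main} satisfies
\[
\mathrm{Regret}_\alpha(T)=O\Big(\sqrt\alpha\,(mn)^{2/3}\sqrt T\,\log^4(2\alpha mnT)\Big).
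\]
It makes $\widetilde O((mn)^{7/3})$ oracle calls, and uses $\mathrm{poly}(m,n,T)$ policy simulations and arithmetic operations.
\end{theorem}

\begin{proof}
We start with the guarantee of the sampler, which determines the exponent.

\begin{lemma}\label{lem:sampler}
Suppose that Algorithm~\ref{alg:sampler} receives at most $k$ requests, each determined by the previous answers. Suppose also that each request has at most $k$ possible answers besides $\bot$ and satisfies $f(p)\ge\beta$. Then the sampler aborts with probability at most $1/4$.
\end{lemma}

\begin{proof}
Let the transcript $\Tr$ record every value $\varphi(s)$ obtained in line~3, including $\bot$, and the tuple $(Y^r,Z^r,s,\hat g)$ of every repair. It does not record the points $s$ drawn in line~3. The row $Y=Y^{2J}$ is never used in a repair. We measure overfitting by
\[
D^*=p-\E[Y\mid\Tr]\in[-\tfrac14,\tfrac14]^N.
\]
Line~3 is executed at most $k+J$ times, since each execution ends in an answer or a repair.

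\emph{Step 1: the total overfitting is small.} Let $R_c$ denote all entries of all rows except $Y_c$. By Pinsker's inequality and the independence of $Y_c$ and $R_c$,
\[
\E[(D_c^*)^2]\le I(Y_c;\Tr)\le I(Y_c;\Tr\mid R_c).
\]
We expand the right-hand side by the chain rule. A repair contributes zero, because its law given $R_c$ and the past does not depend on $Y_c$.

Now consider one draw in line~3. Let $\lambda_o(u)$ be the probability that it has value $o$. Let $u^{(c)}$ be the center obtained by replacing $Y_c$ with $0$. This center is determined by $R_c$ and the past, so the draw contributes at most $\E\,\mathrm{KL}(\lambda(u)\,\|\,\lambda(u^{(c)}))$.

The center averages at least $J$ rows, so $|u_c-u_c^{(c)}|\le1/(8J)$. Also $|u_c|\le3/8$, and $\lambda_o$ is nonnegative and affine in $u_c\in[-1,1]$. Hence $|\partial_c\lambda_o|\le\frac85\lambda_o(u)$, and $\lambda_o(u^{(c)})\ge\frac45\lambda_o(u)$. Bounding KL by the $\chi^2$ divergence gives
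\[
\mathrm{KL}\big(\lambda(u)\,\|\,\lambda(u^{(c)})\big)\le\frac5{256J^2}\sum_o\frac{(\partial_c\lambda_o)^2}{\lambda_o(u)},
\]
where values of probability zero are omitted. Put $e_o=\E[s\mid\varphi(s)=o]-u$ for $s\sim\B(u)$. Then $\partial_c\lambda_o=\lambda_oe_{o,c}/(1-u_c^2)$. Jensen's inequality and Hoeffding's lemma give
\[
\lambda_o\exp(\|e_o\|^2)\le\E\exp\ip{e_o}{s-u}\le\exp(\|e_o\|^2/2),
\]
so $\|e_o\|^2\le2\log(1/\lambda_o)$. It follows that
\[
\sum_{c,o}\frac{(\partial_c\lambda_o)^2}{\lambda_o}\le3\sum_o\lambda_o\log\frac1{\lambda_o}\le3\log(k+1).
\]
Summing over the at most $\ell(k+J)$ draws, we obtain
\begin{equation}\label{eq:overfit}
\E\|D^*\|^2\le\frac{\ell(k+J)\log(k+1)}{J^2}.
\end{equation}

\emph{Step 2: each repair makes progress.} For any $s$ and $Z$, the quantities in Eq.~\ref{eq:g} satisfy
\[
(A_c+G_cZ_c)^2-(A_c+G_cs_c)^2=2g_c(Z_c-s_c)-G_c^2(1-Z_c^2).
\]
The left-hand sides telescope to $f(Z)^2-f(s)^2$. Since $f\in[0,1]$, $|g_c|\le|G_c|$ and $|Z_c|\le1/8$,
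\begin{equation}\label{eq:hybrid}
\ip g{Z-s}\ge\tfrac12\big(f(Z)^2-f(s)\big)+\tfrac14\|g\|^2 .
\end{equation}

Suppose that repair $r$ takes place. Let $f_r,u_r,D_r$ be the acceptance function, center and offset just before it. Let $\E_r$ denote expectation given the transcript so far and, for each $c$, the multiset $\{Y_c^r,\dots,Y_c^{2J}\}$.

Up to this point, the sampler has used rows $Y^r,\dots,Y^{2J}$ only through their sum. Under $\E_r$, each multiset is therefore in uniformly random order, independently across $c$. The row $Z=Z^r$ has not been used. Hence the triples $(s_c,Y_c,Z_c)$ are independent across $c$, and
\[
\E_r[s]=u_r=\E_r[Y]+D_r,\qquad\E_r[Z]=p.
\]
As $g_c$ is independent of the $c$-th triple, $\E_r\ip g{Z-s}=\E_r\ip g{p-Y-D_r}$. Multilinearity gives $\E_r[f_r(s)]=f_r(u_r)$ and $\E_r[f_r(Z)^2]\ge f_r(p)^2\ge\beta^2$. The estimate $\hat g_r$ is unbiased with total variance at most $\beta^2/2$, so Eq.~\ref{eq:hybrid} implies
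\begin{equation}\label{eq:progress}
\E_r\Big[\ip{\hat g_r}{p-Y-D_r}-\tfrac14\|\hat g_r\|^2\Big]\ge\frac{3\beta^2}8-\frac{f_r(u_r)}2\ge\frac{\beta^2}4-\frac12\mathbf 1\Big\{f_r(u_r)>\frac{\beta^2}4\Big\}.
\end{equation}
An execution of line~3 with $f(u)>\beta^2/4$ leads to a repair with probability at most $e^{-\ell\beta^2/4}\le1/(k+J)$. Thus the indicators in Eq.~\ref{eq:progress} have expected sum at most $1$.

\emph{Step 3: there are few repairs.} The offset follows projected online gradient ascent \citep{zinkevich}. Since $D^*$ lies in the box,
\[
\|D_{r+1}-D^*\|^2\le\|D_r-D^*\|^2-\ip{\hat g_r}{D^*-D_r}+\tfrac14\|\hat g_r\|^2 .
\]
Let $K$ be the number of repairs. Summing from $D_1=0$ gives
\[
\sum_{r\le K}\Big(\ip{\hat g_r}{D^*-D_r}-\tfrac14\|\hat g_r\|^2\Big)\le\|D^*\|^2 .
\]
The variables $K$, $\hat g_r$ and $D_r$ are functions of $\Tr$. In expectation, we may therefore replace $D^*$ on the left by $p-Y$. Then Eq.~\ref{eq:overfit} and Eq.~\ref{eq:progress} yield
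\[
\E[K]\le\frac4{\beta^2}\Big(\frac{\ell(k+J)\log(k+1)}{J^2}+\frac12\Big)\le\frac J4 .
\]
The last step holds for large $C_0$, because $J^3\ge C_0^3k\log^2k$ while $\ell(k+J)\log(k+1)=O(C_0\log C_0)\,k\log^2k$. An abort requires $K=J$, so Markov's inequality proves the lemma.
\end{proof}

The next two lemmas connect the sampler to testing. Write $\theta_a^*=\sin^2\psi_a^*$ with $\psi_a^*\in[0,\pi/2]$. Call the anchors \emph{good} if $|\omega_c-\psi_a^*|\le\rho_c/16$ for every cell $c=(a,h)$. Let $\kappa(\pi)$ be the probability that a pilot step of $\pi$ selects an arm. In all three lemmas below, $1/(12\sqrt T)\le\eps\le1$, as in Algorithm~\ref{alg:main}. Their proofs are in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:stability}
If the anchors are good, then for all current levels, all $s$ and all policies $\pi$,
\[
|V(\pi,\theta(s))-V(\pi,\theta^*)|\le\eps+102\sqrt{L\big(\kappa(\pi)+1/H\big)}.
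\]
\end{lemma}

\begin{lemma}\label{lem:optimism}
Fix good anchors, and let $p$ be the mean of a row given these anchors. If $\tau\ge v^*+3\eps$, then the request satisfies $f(p)\ge\beta$ for all current levels.
\end{lemma}

Together with Lemma~\ref{lem:sampler}, they give the following description of a trial.

\begin{lemma}\label{lem:trial}
Trial$(\tau,\eps)$ lasts $O(\Lambda/\eps^2)$ time steps. If $\tau\ge v^*+3\eps$, it returns a policy with probability at least $1/2$. For every $\tau$, there is an event $\mathcal G$ of probability at least $1-e^{-L/2}$ on which any returned policy has $V(\pi,\theta^*)\le\tau+3\eps$, and
\[
\E\Big[\mathbf 1_{\mathcal G}\sum_{t\text{ in the trial}}\big(V(\pi_t,\theta^*)-\tau\big)^+\Big]=O(\Lambda/\eps).
\]
\end{lemma}

We now bound the regret. For the analysis, let the while loop run to completion even if it exceeds the horizon. This can only increase the sum of the positive parts of the regret.

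The loop has $O(L)$ iterations. With probability at least $1-O(L^2e^{-L/2}+L2^{-L})\ge1-1/T$, the event $\mathcal G$ holds in every trial, and every iteration with $\tau\ge v^*+3\eps$ returns a policy. The complementary event adds at most $1$ to the regret over the first $T$ steps.

On the former event, the loop maintains
\[
b\le v^*\qquad\text{and}\qquad V(\hat\pi,\theta^*)\le b+w .
\]
Indeed, a returned policy costs at most $\tau+3\eps=b+3w/4$. If no policy is returned, then $v^*>\tau-3\eps=b+w/4$, and $b+w$ is unchanged.

In particular, $\tau-v^*\le6\eps$ in every trial. By Lemma~\ref{lem:trial}, an iteration contributes $O(L\Lambda/w)$ to the expected sum of $(V(\pi_t,\theta^*)-v^*)^+$. These terms form a geometric series with sum $O(\sqrt{L\Lambda T})$. After the loop, each time step has regret at most $w\le\sqrt{L\Lambda/T}$. The total is
\[
O(\sqrt{L\Lambda T})=O\big(\sqrt\alpha\,d^{2/3}L^{7/2}\sqrt T\big).
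\]

Finally, there are $O(L^2)$ trials, and $N\le d(h^*+1)=O(dL)$. Each trial makes $O(\ell(k+J)+JN^2)=\widetilde O(d^{7/3})$ oracle calls, each followed by $O(LT)$ simulations. The loop is entered only if $\alpha\le T$, so the work is polynomial in $m$, $n$ and $T$.
\end{proof}

With the unnormalized test costs of \citet{rahbar}, the bound is multiplied by $n$. It applies to their W-EC$^2$ and W-IG rules with any ratio that these rules achieve uniformly in $\theta$. We do not establish such a ratio here.

\section{Conclusion}

We showed that every stateless approximation algorithm for binary Na\"ive Bayes testing yields an efficient learner with $\alpha$-regret $\widetilde O(\sqrt\alpha\,d^{2/3}\sqrt T)$, provided that performing all tests is feasible. Monotonicity is unnecessary, because an oracle that has overfitted the data can itself be used to repair it. The dependence on $T$ is optimal up to logarithms. We have not closed the gap of $d^{1/6}$ to the known lower bound. A sampler that needs only polylogarithmically many rows would close it. It also remains open whether the bound holds when no policy can perform all tests.

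\appendix
\section{Nomenclature}

\begin{center}
\begin{tabular}{c|l}
\textbf{Notation}&\textbf{Description}\\\hline
$n,m,d$&Numbers of tests, decisions and base arms\\
$V(\pi,\theta),\ v^*$&Expected cost, and the benchmark $\alpha\,\OPT(\theta^*)$\\
$q_a(\pi),\ \kappa(\pi)$&Probabilities of observing arm $a$, and of selecting an arm\\
$k,\ J,\ \ell$&Limits on requests, on repairs, and on draws before a repair\\
$p,\ u,\ D$&Mean of a row, center of the sampler, and offset\\
$\nu_c,\ \rho_c,\ \omega_c$&Size, radius and anchor of cell $c$\\
$F,\ H,\ h^*$&Initial exploration scale, limit on pilot steps, and top level
\end{tabular}
\end{center}

\section{Additional Proofs}
\label{app:proofs}

Let $v(\theta)=\theta(1-\theta)$. For real $\psi$ and $\Delta$, put $\theta=\sin^2\psi$ and $\delta=\sin^2(\psi+\Delta)-\theta$. Then
\begin{equation}\label{eq:angle}
\delta^2\le4\Delta^2\big(v(\theta)+|\delta|\big).
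\end{equation}
Indeed, $|\delta|=|\sin(2\psi+\Delta)\sin\Delta|\le2\sqrt{v(\theta)}\,|\Delta|+\Delta^2$. Multiplying by $|\delta|$ gives $\delta^2\le\delta^2/2+2v(\theta)\Delta^2+|\delta|\Delta^2$.

\subsection{Proof of Lemma~\ref{lem:stability}}

\begin{proof}
Draw the policy's randomness and $y$ first, so that the policy becomes a tree with costs at its leaves. Let $U(z)\in[0,1]$ be the expected cost from node $z$ under $\theta(s)$. At a node with arm $a$, let $\delta=\theta_a^*-\theta_a(s)$, and let $\gamma$ be the value of $U$ after outcome $1$ minus its value after outcome $0$.

The sums below run over the internal nodes visited under $\theta^*$, and are empty if $y$ is not frequent. Put $S=\E\sum|\delta\gamma|$. The expected increment of $U$ at a node is $\delta\gamma$. Hence frequent decisions contribute at most $\min(1,S)$ to the difference in the lemma. The other decisions contribute at most $\eps$.

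The expected increment of $U^2$ is at least $v(\theta_a^*)\gamma^2-2|\delta\gamma|$. Therefore $\E\sum v(\theta_a^*)\gamma^2\le1+2S$.

With good anchors, the angle defining $\theta_a(s)$ is within $17\sqrt{L/\nu_{c(a)}}$ of $\psi_a^*$. Let $W=4\cdot17^2L\sum_aq_a(\pi)/\nu_{c(a)}$, summed over frequent arms. By Eq.~\ref{eq:angle} and the Cauchy--Schwarz inequality,
\[
S^2\le W\cdot\E\sum\big(v(\theta_a^*)+|\delta|\big)\gamma^2\le W(1+3S).
\]
Thus $S\le\sqrt W+3W$, which implies $\min(1,S)\le3\sqrt W$.

Arms below the top level contribute exactly $\kappa(\pi)$ to $\sum_aq_a(\pi)/\nu_{c(a)}$. Arms at the top level contribute at most $1/H$, since their cells have size at least $nH$ and $\sum_aq_a(\pi)\le n$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:optimism}}

\begin{proof}
Let $\pi^*$ be optimal for $\theta^*$. We can write $V(\pi^*,\theta)=\sum_jP(j)V_j(\theta)$, where $V_j$ takes values in $[0,1]$ and is multilinear in the $n$ parameters of decision $j$. Draw $s\sim\B(p)$, and let $\bar\theta=\E[\theta(s)]$. Every cell of a frequent decision $j$ has
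\[
\rho_c^2\le\eta_j:=\frac{256L}{FP(j)}\le\frac1{28}.
\]

\emph{The mean is nearly correct.} For $|t|\le1$, the quantity $\sin^2(\omega_c+\rho_ct)$ is within $\rho_c^2$ of a fixed affine function of $t$. The sign $s_c$ and a row entry $Y_c$ have the same mean. Hence $\bar\theta_a$ is within $2\rho_c^2$ of $\E\sin^2(\omega_c+\rho_cY_c)$, where $c=c(a)$.

Unless clipping occurs, $\sin^2(\omega_c+\rho_cY_c)$ equals a batch mean, whose expectation is $\theta_a^*$. The relative entropy between two Bernoulli laws whose angles differ by $\Delta$ is at least $-2\log\cos\Delta\ge\Delta^2$. The Chernoff bound therefore gives, for each batch of cell $c$,
\begin{equation}\label{eq:chernoff}
\Pr\big[\,|\text{angle}-\psi_a^*|>\rho_c/16\,\big]\le2e^{-L}.
\end{equation}
So clipping has probability at most $2e^{-L}$, and $|\bar\theta_a-\theta_a^*|\le2\eta_j+2e^{-L}$. Each $V_j$ is $1$-Lipschitz in every coordinate. For large $C_1$ and $C_2$, we get
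\[
\sum_{j\text{ frequent}}P(j)\,|V_j(\bar\theta)-V_j(\theta^*)|\le\frac{512dL}F+2ne^{-L}\le\frac\eps{2\alpha}.
\]

\emph{The fluctuation is nearly linear.} The coordinate $\theta_a(s)$ takes two values $\theta^\pm$, each with probability at least $7/16$. Let $\delta=|\theta^+-\theta^-|$. Concavity gives $v(\bar\theta_a)\ge\frac7{16}v(\theta^+)$. Also $\min(\bar\theta_a,1-\bar\theta_a)\ge\frac7{16}\delta$, so $v(\bar\theta_a)\ge\frac7{32}\delta$. By Eq.~\ref{eq:angle} with $|\Delta|=2\rho_c$,
\[
\operatorname{Var}\theta_a(s)\le\delta^2/4\le28\eta_j\,v(\bar\theta_a).
\]
Coordinates with $v(\bar\theta_a)=0$ are constant, and we omit them. Expand
\[
V_j(\theta)=\sum_I\widehat V_j(I)\prod_{a\in I}\frac{\theta_a-\bar\theta_a}{\sqrt{v(\bar\theta_a)}} .
\]
Parseval's identity for independent $\mathrm{Bernoulli}(\bar\theta_a)$ variables gives $\sum_I\widehat V_j(I)^2\le1$. At $\theta=\theta(s)$, the products are again orthogonal. The terms with $|I|\ge2$ thus have total $L_2$ norm at most $28\eta_j$.

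After weighting by $P(j)$ and summing over frequent $j$, this norm is at most $7168\,mL/F$. For large $C_1$, the nonlinear part therefore exceeds $\eps/(2\alpha)$ with probability at most $1/24$.

\emph{The linear part is often nonpositive.} Let $X$ be the weighted sum of the terms with $|I|=1$. It is a sum of independent centered two-point variables with probabilities in $[\frac7{16},\frac9{16}]$, so $\E X^4\le3(\E X^2)^2$. H\"older's inequality gives $\E|X|\ge\|X\|_2/\sqrt3$. Moreover, $\E|X|=2\E[X^-]\le2\|X\|_2\sqrt{\Pr[X\le0]}$. Hence $\Pr[X\le0]\ge1/12$, which also holds if $X$ is identically zero.

The decisions that are not frequent add at most $\eps/\alpha$. With probability at least $1/24$, we therefore have
\[
\OPT(\theta(s))\le V(\pi^*,\theta(s))\le\OPT(\theta^*)+2\eps/\alpha .
\]
Given such an $s$, the oracle returns a policy with $V(\pi,\theta(s))\le v^*+2\eps$ with probability at least $1/2$. Its simulated average is then at most $v^*+3\eps\le\tau$ with probability at least $1/2$. Thus $f(p)\ge1/96$.
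\end{proof}

\subsection{Proof of Lemma~\ref{lem:trial}}

\begin{proof}
Arms are selected at most $2Lh^*d$ times in total, so there are at most $k$ requests. We have $k=O(dL^2)$ and $J=O(d^{1/3}L^{4/3})$. The trial lasts at most $16JF+k(J+1)H=O(\Lambda/\eps^2)$ time steps.

We may generate the stored observations of each arm by reading an infinite i.i.d.\ $\mathrm{Bernoulli}(\theta_a^*)$ list drawn in advance. All anchors and rows are then defined from the start. Pilot steps use separate randomness.

\emph{The event $\mathcal G$.} We require four properties.
\begin{enumerate}
\item The anchors are good. By Eq.~\ref{eq:chernoff}, this fails with probability at most $2Ne^{-L}$.
\item In every draw in line~3 of Algorithm~\ref{alg:sampler}, the simulated average is within $\eps$ of its mean. By Hoeffding's inequality, this fails with probability at most $2\ell(k+J)e^{-L}$.
\item No policy with $\kappa(\pi)>L/H$ produces ``done''. This fails with probability at most $ke^{-L}$.
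\item The trial never finds an incomplete segment.
\end{enumerate}
For the last property, consider a frequent arm $a=(i,j)$. By the Chernoff bound, the initial steps observe it at least $8JFP(j)\ge4J\nu_{(a,0)}$ times, except with probability $e^{-L}$.

Next fix $c=(a,h)$ with $h<h^*$, and consider the time spent by $a$ at level $h$. Let $X$ count its selections, let $O$ count its observations in replay steps, and let $Q$ be the sum of $q_a(\pi)$ over pilot steps. Both
\[
\exp\big(X-(e-1)Q/\nu_c\big)\qquad\text{and}\qquad\exp\big((1-1/e)JQ-O\big)
\]
are final values of nonnegative supermartingales that start at $1$. Except with probability $2e^{-L}$, both are at most $e^L$. If $a$ leaves level $h$, then $X=2L$. This implies $Q\ge L\nu_c/(e-1)$ and
\[
O\ge JL\nu_c/e-L\ge8J\nu_c,
\]
which is the length of the next segment. Altogether, $\mathcal G$ fails with probability at most $\mathrm{poly}(d,L)\,e^{-L}\le e^{-L/2}$ for large $C_2$.

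\emph{Cost.} On $\mathcal G$, Lemma~\ref{lem:stability} shows that every policy run in a pilot or replay step satisfies
\[
V(\pi,\theta^*)\le\tau+2\eps+102\sqrt{L\big(\kappa(\pi)+1/H\big)}.
\]
A returned policy has $\kappa(\pi)\le L/H$, so this is at most $\tau+3\eps$ by the choice of $H$.

For any policy, the right-hand side is at most $\tau+3\eps+102\sqrt{L\kappa(\pi)}$. Given $\pi$, the expected number of pilot steps is at most $\min(H,1/\kappa(\pi))$, and
\[
\min\big(H,1/\kappa(\pi)\big)\cdot102\sqrt{L\kappa(\pi)}\le102\sqrt{LH}\le\eps H .
\]
Including the initial and replay steps, the expectation in the lemma is at most $16JF+4k(J+1)\eps H=O(\Lambda/\eps)$.

\emph{Success.} Let $\tau\ge v^*+3\eps$. Consider an ideal trial that reads anchors and rows directly from the lists, and omits the initial steps, the replay steps and the check for incomplete segments. It produces the same answers as the real trial unless the latter finds an incomplete segment.

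Condition on good anchors. The rows come from disjoint batches, so they are i.i.d.\ with independent coordinates. In the ideal trial, each request is determined by the previous answers, and each evaluation uses fresh randomness because the oracle is stateless. There are at most $d+1\le k$ possible answers. By Lemma~\ref{lem:optimism}, every request has $f(p)\ge\beta$.

By Lemma~\ref{lem:sampler}, the sampler aborts with probability at most $1/4$. If it does not abort, ``done'' appears within $k$ requests. The real trial therefore returns a policy with probability at least $3/4-e^{-L/2}\ge1/2$.
\end{proof}

\end{document}
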